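# Finite Support of Optimal Shannon Strategies for the Bufferless Gaussian MAC with Independent Two-Level Energy Arrivals, and Its Failure for General Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian multiple access channel (GMAC) whose nodes harvest energy and cannot store it. Each node sees its own energy causally, while the decoder has partial or no knowledge of it. For any number of nodes with independent two-level arrivals, we prove that all distributions of Shannon strategies maximizing a positively weighted sum rate have finite support. In particular, finite constellations achieve the sum capacity. The single-node case settles the finiteness problem of Ozel and Ulukus for two energy levels. We also prove finiteness for the best Shannon-strategy sum rate of two nodes that share an on-off source unseen by the decoder. We then show that discreteness fails for general arrivals. There are bounded energy distributions, some of them discrete with infinitely many levels, for which the unique optimal input of a single node has a continuous component.

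**Keywords:** Energy harvesting, Gaussian multiple access channel, Shannon strategies, capacity achieving distribution.

## I. Introduction

A sensor with no energy buffer faces a peak constraint that changes at random from slot to slot. Under a constant peak constraint, the optimal input of the Gaussian channel has finitely many mass points [2]. The same holds for each energy level if the decoder observes the energy. Usually it does not, and a code letter must then be a Shannon strategy [3], that is, a map from the available energy to the transmitted symbol. Rajesh, Deekshith and Sharma [1, Sec. V] give the resulting rate region for the GMAC. They state without proof that the optimal distributions keep their nature in this setting, also for real-valued energies.

In this paper we prove three results on this question.

- For independent two-level arrivals, the optimal distributions have finite support. This holds for any number of nodes, all positive weights and any finite-alphabet observation of each node's energy at the decoder (Theorem 1).
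- The same holds for the Shannon-strategy sum rate of two nodes with a common on-off source unseen by the decoder, the setting of [1, Example 2] (Theorem 2).
- For general arrivals the statement is false, already for one node. A scaled copy of any bounded symmetric distribution can occur in the unique optimal input (Theorem 3).

We do not settle finiteness for finite energy alphabets with three or more levels.

We now review earlier work. The closest is that of Ozel and Ulukus [4], who formulate the single-node problem and analyze two energy levels. Their preprint asserts finiteness. Its argument continues the information density analytically to $\mathbb C^2$ and applies the identity theorem to an infinite subset of the plane. But an analytic function of two variables can vanish on a curve. Moreover, Lemma 2 below shows that this density is not analytic on the diagonal, which affects even on-off arrivals. The later survey [5, Sec. II-B] credits [4] with a support of Lebesgue measure zero, and reports finiteness as an experimental observation.

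The bufferless GMAC is also studied in [6], and constant-gap bounds for finite batteries are given in [7]. For constant peak constraints, finiteness on the GMAC is treated in [1], [6] and [8]. For one node with constant amplitude $A$, there are $O(A^2)$ mass points [9]; see [10], [11] for recent progress. In all these constant-constraint problems the noise entropy does not depend on the code letter. With Shannon strategies it does, and this is the source of the difficulty.

Section II gives the model. Sections III, IV and V prove the three theorems, and Section VI concludes. The lemmas are proved in the appendices.

## II. Model and notation

There are $K\ge1$ nodes. The output in a slot is $W=X_1+\dots+X_K+N$, where $N$ is standard Gaussian with density $\varphi$. We write $\varphi_x(y)=\varphi(y-x)$ and use natural logarithms.

Node $l$ harvests a bounded energy $A_l^2$, observes it, and sends a symbol with $|X_l|\le A_l$. The decoder observes $W$ and side information $V=(V_1,\dots,V_K)$ from a finite alphabet (CSIR). No CSIR means that $V$ is constant. The pairs $(A_l,V_l)$ are i.i.d. in time and independent of the noise. Except in Section IV, they are also independent across nodes.

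A strategy is a measurable map $t$ with $|t(a)|\le a$. Strategies that agree almost surely are identified. The nodes use independent random strategies $T_l$ with laws $\mu_l$, and $X_l=T_l(A_l)$. The Shannon-strategy region [1] is the convex hull of the polymatroids
$$\sum_{l\in L}R_l\le I(T_L;W\mid T_{L^c},V),\qquad L\subset\{1,\dots,K\}.$$

Given positive weights, label the nodes so that $\lambda_1\ge\dots\ge\lambda_K>0$. Put $w_i=\lambda_i-\lambda_{i+1}$, with $\lambda_{K+1}=0$. The largest value of $\sum\lambda_lR_l$ on the polymatroid is
$$J(\mu_1,\dots,\mu_K)=\sum_{i=1}^K w_i\,I(T_1,\dots,T_i;W\mid T_{>i},V).\tag{1}$$

We do not claim that this region is the whole capacity region. However, for unit weights, $\sup J$ is the sum capacity, by the argument of Jafar [12, Thm. 5]. Indeed, the strategy that a code uses at node $l$ in a given slot depends only on that node's message and past energies. These strategies are therefore independent of each other and of the current slot's energies and side information. Fano's inequality then gives the converse.

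## III. Independent arrivals with two energy levels

***Theorem 1:*** Suppose that the pairs $(A_l,V_l)$ are independent across nodes and that each $A_l$ takes at most two values. For any positive weights, every maximizer $(\mu_1,\dots,\mu_K)$ of $J$ consists of finitely supported laws. In particular, finitely many strategies per node achieve the sum capacity.

Maximizers exist because the strategy sets are compact and $J$ is weakly continuous. We first derive an optimality condition and state two lemmas.

### A. The optimality condition

Fix a maximizer and a node $j$ with amplitudes $0\le a_0<a_1$. Let $S\in\{0,1\}$ indicate its energy level. Its strategies are the points $(x_0,x_1)$ of the rectangle $[-a_0,a_0]\times[-a_1,a_1]$. Put $Z=\sum_{l\ne j}X_l$, and let $q_i$ be the conditional density of $W$ given $(T_{>i},V)$. By (1),
$$J=\sum_{i=1}^K w_i\,h(W\mid T_{>i},V)-\lambda_1h(W\mid T_{>0},V).$$

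For $0\le i<j$, the entropy $h(W\mid T_{>i},V)$ is affine in $\mu_j$. It equals a constant plus the $\mu_j$-average of $I_i(x_1-x_0)$, where
$$I_i(d)=I\big(S;\,dS+Z+N\mid V,\ (T_l)_{l>i,\,l\neq j}\big).$$
Define
$$H=\lambda_1I_0-\sum_{1\le i<j}w_iI_i,$$
$$g_s(u)=-\sum_{i\ge j}w_i\,\mathbf E\big[1_{\{S=s\}}\log q_i(u+Z+N\mid T_{>i},V)\big],\qquad s=0,1.$$

Differentiating $J$ along $(1-\epsilon)\mu_j+\epsilon\delta_{(x_0,x_1)}$ shows that $\mu_j$ is supported on the maximizers, over the rectangle, of
$$\iota(x_0,x_1)=g_0(x_0)+g_1(x_1)-H(x_1-x_0).\tag{2}$$
The differentiation is justified because all conditional output densities lie between $c\,\varphi(y)e^{-C|y|}$ and $\varphi(y)e^{C|y|}$.

The function $(\log q_i)'(y)+y$ is a posterior mean of the total input, so it is bounded. Hence
$$F_s(u):=g_s'(u)=c_su-\int\varphi(y-u)\psi_s(y)\,dy,\tag{3}$$
where $c_s=\lambda_j\mathbf P(S=s)>0$ and $\psi_s$ is real and bounded. Thus $F_s$ is entire, and $F_s(u)-c_su$ is bounded on every horizontal strip.

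***Lemma 1:*** A function of the form (3) is unbounded on every path that tends to infinity in $\mathbb C$.

***Lemma 2:*** Suppose that $V_j$ does not determine $S$. Then:

(a) $H$ is smooth on $\mathbb R$ and real analytic on $\mathbb R\setminus\{0\}$.

(b) $H'(d)\to0$ as $d\to\pm\infty$.

(c) The Taylor series of $H$ at $0$ has radius of convergence zero.

These are proved in Appendices A and B.

### B. Proof of Theorem 1

The main task is to exclude a curve of maximizers. Such a curve could be a closed loop, so continuing it in the real plane need not give a contradiction. We instead keep $d=x_1-x_0$ real and let $x_0$ become complex.

*Proof:* If $A_j$ is constant, the analogue of (2) is a nonconstant entire function of one variable, which has finitely many maximizers. If $V_j$ determines $S$, then $H=0$ and the maximizers of (2) form a product of two finite sets. So assume that Lemma 2 applies, and suppose that (2) has infinitely many maximizers.

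On the diagonal, $\iota=g_0+g_1$ is entire and nonconstant, so only finitely many maximizers lie there. Hence there is a convergent sequence of distinct maximizers $(z_n,z_n+d_n)$ with $d_n\neq0$. We may take them all in the interior of the rectangle, or all in one open edge. (If $a_0=0$, the rectangle is a single edge.) Let $d_*=\lim d_n$. By stationarity, the points $(z_n,d_n)$ satisfy one of the following systems:

1. $z$ is constant and $H'(d)=F_1(z+d)$.
2. $z+d$ is constant and $H'(d)=-F_0(z)$.
3. $F_0(z)+F_1(z+d)=0$ and $H'(d)=F_1(z+d)$.

In each case the first equation defines an analytic curve in $\mathbb C^2$. By (3), this curve has a discrete fiber over every $d$.

*Case $d_*=0$.* By Puiseux's theorem, a subsequence lies on one local branch $d=s^r$, $z=z(s)$, with $z(s)$ holomorphic near $0$. The $d_n$ are real. So after taking a further subsequence and rotating $s$, we have $d=\pm s^r$ with parameters $s_n\downarrow0$.

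The second equation now reads $H'(\pm s_n^r)=e(s_n)$, where $e$ is holomorphic near $0$. A smooth function whose zeros accumulate at $0$ has zero Taylor series there. Thus $H'(\pm s^r)$ has the same Taylor series as $e$, which converges. This contradicts Lemma 2(c).

*Case $d_*\ne0$.* Take $d_*>0$; the other sign is handled in the same way. For systems 1 and 2, the identity theorem extends the second equation to all $d>0$. As $d\to\infty$, its left side tends to $0$ and its right side is unbounded, a contradiction.

For system 3, extend $H'$ holomorphically to a neighborhood $\Omega$ of $(0,\infty)$. Let $\Sigma$ be the set of nonisolated points of the analytic set
$$\{(z,d)\in\mathbb C\times\Omega:\ -F_0(z)=F_1(z+d)=H'(d)\}.$$
Then $\Sigma$ is closed in $\mathbb C\times\Omega$ and has a point over $d_*$. Through each of its points passes a Puiseux branch in $\Sigma$ on which $d$ is nonconstant. We can therefore lift a real interval $[d_*,D)$ to a continuous path $(z(d),d)$ in $\Sigma$. Choose a lift that cannot be extended, with $D\le\infty$.

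As $d\uparrow D$, the value $F_0(z(d))=-H'(d)$ has a finite limit $\gamma$, by Lemma 2. The cluster set of $z(d)$ on the Riemann sphere is connected and lies in the countable set $F_0^{-1}(\gamma)\cup\{\infty\}$. So it is a single point. By Lemma 1, this point is finite.

If $D<\infty$, the path ends at a point of $\Sigma$ and can be extended, a contradiction. If $D=\infty$, then $z(d)$ is bounded, and (3) gives $F_1(z(d)+d)\to\infty$. But this quantity equals $H'(d)$, which tends to $0$. ∎

## IV. Two nodes with a common on-off source

Now let $A_l=b_lS$ for $l=1,2$, where $b_l>0$ and $S$ is a common Bernoulli variable with mean $p\in(0,1)$. There is no CSIR. A strategy is a number $T_l\in[-b_l,b_l]$, and $W=S(T_1+T_2)+N$.

***Theorem 2:*** In this model, every pair of laws $(\mu_1,\mu_2)$ maximizing $I(T_1,T_2;W)$ over independent $T_1,T_2$ is finitely supported.

*Proof:* Let $H(d)=I(S;dS+N)$, to which Lemma 2 applies with $K=1$. Then
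$$I(T_1,T_2;W)=h(W)-\mathbf EH(T_1+T_2)-h(N).$$
Let $q$ be the output density of the maximizing pair, and put
$$B(t)=-p\int\varphi_t\log q-H(t).$$

Take signed measures $\alpha,\beta$ of total mass zero, with bounded densities relative to $\mu_1,\mu_2$ respectively. Put $q_\alpha=p\,\varphi*\alpha*\mu_2$ and $q_\beta=p\,\varphi*\mu_1*\beta$, and write $\|f\|^2=\int f^2/q$. Expand the information at $(\mu_1+s\alpha,\mu_2+s'\beta)$ about $s=s'=0$. The coefficient of $s$ must vanish, so
$$\iint B(t+t')\,d\alpha(t)\,d\mu_2(t')=0.$$
The quadratic part is
$$-\tfrac12\|sq_\alpha+s'q_\beta\|^2+ss'\iint B(t+t')\,d\alpha(t)\,d\beta(t').$$
It is nonpositive, so the last integral is at most $2\|q_\alpha\|\|q_\beta\|$ in modulus.

Fix $t_0\in\operatorname{supp}\mu_2$. Let $\beta+\mu_2$ be $\mu_2$ conditioned on a shrinking neighborhood of $t_0$. Since $q\ge(1-p)\varphi$, the norms $\|q_\beta\|$ stay bounded. In the limit,
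$$\Big|\int B(t+t_0)\,d\alpha(t)\Big|\le C\|q_\alpha\|\quad\text{for all }\alpha.$$

By the Riesz representation theorem, there is $\chi\in L^2(1/q)$ such that this integral equals $\int q_\alpha\chi/q=\int e\,d\alpha$. Here
$$e(t)=p\int(\varphi*\mu_2)(y-t)\,\frac{\chi(y)}{q(y)}\,dy,$$
which is entire by the Cauchy–Schwarz inequality. Hence $B(t+t_0)-e(t)$ is constant on $\operatorname{supp}\mu_1$. So $H$ agrees with an entire function on $t_0+\operatorname{supp}\mu_1$.

Suppose that this set is infinite. If it accumulates at a nonzero point, Lemma 2(a) extends the agreement to a half-line ending at $0$. Otherwise it accumulates at $0$. In both cases the Taylor series of $H$ at $0$ converges, contrary to Lemma 2(c). The same argument applies to $\mu_2$. ∎

## V. General energy arrivals

We now take one node and no CSIR. For real $u$, let $t_u$ be the clipping strategy $t_u(a)=\operatorname{sgn}(u)\min(|u|,a)$. Throughout this section, $b=2.4$.

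***Theorem 3:*** Let $\xi$ be any symmetric random variable in $[-1,1]$. For $\eta>0$, let $U$ equal $\pm b$ with probability $(1-\eta)/2$ each, and equal $\eta\xi$ with probability $\eta$. For every sufficiently small $\eta$, there is a law of $A$ on $[0,\eta]\cup\{b\}$ for which the law of $t_U$ is the unique capacity achieving distribution.

If the support of $\xi$ has Lebesgue measure zero, $A$ can be taken discrete. If the support is finite, $A$ can be taken to have finitely many values.

*Example 1:* For uniform $\xi$, the optimal input has an absolutely continuous component. For a Cantor-distributed $\xi$, the energy is discrete, yet the transmitted symbol has a singular continuous component. For $\xi$ with $n$ values, the optimal input has $n+2$ mass points. So no bound on the support size in terms of the peak amplitude alone, such as that of [9], holds over all finite energy alphabets.

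The construction starts from an on-off channel at the point where silence becomes as useful as $\pm b$. Put
$$q_p=(1-p)\varphi+\tfrac p2(\varphi_b+\varphi_{-b}),\qquad \iota_p(u)=D\big((1-p)\varphi+p\varphi_u\,\|\,q_p\big),$$
$$m_p(u)=\int\varphi_u\,\big(\log(q_p/\varphi)\big)',\qquad \beta=\beta(p)=m_p'(0).$$

***Lemma 3:*** There are $0<p_-<p_+<1$ with the following properties.

(a) $\iota_p(0)-\iota_p(b)$ is negative at $p_-$ and positive at $p_+$.

(b) For $p\in[p_-,p_+]$, every maximizer of $\iota_p$ on $[-b,b]$ lies in $\{0,\pm b\}$.

(c) For $p\in[p_-,p_+]$, we have $p<\beta<1/4$ and $m_p'''(0)<6\beta(1-\beta)^2$.

This is proved in Appendix C.

*Proof of Theorem 3:* We seek the tail $Q(u)=\mathbf P(A>u)$ in the form
$$Q=\beta(p)+r\ \text{ on }(0,\eta),\qquad Q=p\ \text{ on }[\eta,b),$$
where $p\in[p_-,p_+]$ and $r$ is nonincreasing with $|r|\le\sqrt\eta$. For small $\eta$, Lemma 3(c) shows that this defines a law of $A$. All estimates below are uniform in $(r,p)$.

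*Step 1: A differential identity.* Let $f_u$ and $q$ be the output densities of $t_u$ and $t_U$. Put $\iota(u)=D(f_u\|q)$, an even function, and $m(u)=\int\varphi_u(\log(q/\varphi))'$, an odd function. The law of $t_U(A)$ is within Wasserstein distance $O(\eta)$ of the input law behind $q_p$. So on $[-b,b]$, each derivative of $m$ is within $O(\eta)$ of that of $m_p$.

For $u\ge0$, define
$$\Gamma(u)=\int\partial_u\varphi_u\,\log\frac{f_u}q,\qquad \kappa(u)=\int\frac{(\partial_u\varphi_u)^2}{f_u},\qquad v(u)=\int\varphi_u\Big(\log\frac{f_u}{\varphi}\Big)'',$$
and put $\Psi=(m'-v)/\kappa$. Since $\partial_uf_u=Q(u)\,\partial_u\varphi_u$, we have, almost everywhere,
$$\iota'=Q\,\Gamma,\qquad \Gamma'=\kappa\,(Q-\Psi).\tag{4}$$
Also $\Gamma(0)=-m(0)=0$. Thus choosing $Q=\Psi$ would make $\iota$ constant. This choice is admissible only if $\Psi$ is nonincreasing.

*Step 2: $\Psi$ is strictly decreasing on $[0,\eta]$.* Put $M_1=\int_0^uQ(x)\,dx$ and $M_2=\int_0^u2xQ(x)\,dx$. Then
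$$f_u(y)/\varphi(y)=1+M_1y+\tfrac12M_2(y^2-1)+O(u^3e^{C|y|}).$$
The $u$-derivative of the remainder is $O(u^2e^{C|y|})$, and both bounds persist after differentiation in $y$. Also $f_u/\varphi\ge1/2$. Substitution gives
$$v=M_2-M_1^2+O(u^3),\qquad \kappa=1+2(u-M_1)^2-(M_2-M_1^2)+O(u^3),$$
where the remainders have derivatives $O(u^2)$.

As $\eta\to0$, we have $Q=\beta+o(1)$ on $(0,\eta)$. Hence, almost everywhere on this interval,
$$v'=u\,[2\beta(1-\beta)+o(1)],\qquad \kappa'=u\,[4(1-\beta)^2-2\beta(1-\beta)+o(1)].$$
Since $m$ is odd, $m''(u)=u\,[m_p'''(0)+o(1)]$. Therefore
$$\Psi'(u)=u\,\big[m_p'''(0)-6\beta(1-\beta)^2+o(1)\big].$$
This is negative for small $\eta$, by Lemma 3(c). Moreover, $\Psi$ is Lipschitz and $\Psi=\beta+O(\eta)$ on $[0,\eta]$.

*Step 3: A fixed point.* Let $E$ consist of $0$, $\eta$ and the nonnegative points of $\operatorname{supp}(\eta\xi)$. Call the components of $[0,\eta]\setminus E$ gaps, and attach a parameter $\alpha_I\in[0,1]$ to each gap $I$. The triples $(r,p,\alpha)$ form a compact convex set, with the $L^1$ topology on $r$ and the product topology on $\alpha$.

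Given a triple, define a new function $Q^*$ as follows. On $E$, set $Q^*=\Psi$. On a gap $I=(u_1,u_2)$, let $\bar\Psi$ be the $\kappa$-weighted mean of $\Psi$ over $I$, and put $c=\alpha_I\Psi(u_1)+(1-\alpha_I)\bar\Psi$. Set
$$Q^*=c\ \text{ on }(u_1,u_*),\qquad Q^*=\Psi(u_2)\ \text{ on }[u_*,u_2),$$
where $u_*\in(u_1,u_2]$ is the unique point for which $\int_I\kappa(Q^*-\Psi)=0$. Then $Q^*$ is nonincreasing on $[0,\eta]$. Put
$$\Gamma_I(u)=\int_{u_1}^u\kappa(Q^*-\Psi),\qquad e_I=\int_IQ^*\,\Gamma_I .$$
If $\alpha_I=0$, then $\Gamma_I<0$ on $I$, so $e_I<0$. If $\alpha_I=1$, then $\Gamma_I>0$ on $I$, so $e_I>0$.

Consider the map
$$r\mapsto Q^*-\beta(p),\qquad p\mapsto\Pi\big(p-\iota(0)+\iota(b)\big),\qquad \alpha_I\mapsto\Pi(\alpha_I-e_I),$$
where $\Pi$ is projection onto the permitted interval. By Step 2, it maps the set of triples into itself. It is continuous, because $\kappa,\Psi,\iota$ depend continuously on $(r,p)$ in the uniform norm, and $c,u_*$ vary continuously in each gap. The Schauder–Tychonoff theorem gives a fixed point.

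At the fixed point, no $\alpha_I$ is an endpoint, by the signs of $e_I$. For small $\eta$, neither is $p$, by Lemma 3(a). Hence $Q=Q^*$ almost everywhere on $(0,\eta)$, every $e_I$ is zero, and $\iota(b)=\iota(0)$.

By (4), $\Gamma=0$ and $\iota=\iota(0)$ on $E$. In a gap, $\Gamma$ starts at $0$, falls, rises, and falls back to $0$. So it is first negative and then positive, which gives $\iota\le\iota(0)$ there. Thus
$$\iota\le\iota(0)\ \text{ on }[-\eta,\eta],\qquad \iota=\iota(0)\ \text{ on }\operatorname{supp}U.\tag{5}$$

*Step 4: No other strategy does better.* Maximize $D(f\|q)$ over all joint laws of $(A,X)$ with the given law of $A$ and $|X|\le A$, where $f$ is the density of $X+N$. The maximum exists by compactness. We claim that for small $\eta$, every maximizer is $X=t_u(A)$ with $|u|\le\eta$ or $|u|=b$.

Given a maximizer, put $G(x)=\int\varphi_x\log(f/q)$. Any competitor $\tilde X$ with output density $\tilde f$ satisfies
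$$D(\tilde f\|q)=D(\tilde f\|f)+\mathbf EG(\tilde X).$$
Hence $X$ maximizes $G$ on $[-A,A]$ almost surely.

Suppose that the claim fails along a sequence $\eta\to0$. Along a subsequence, the parameters $p$ converge to a limit, again denoted $p$, and the laws of $X$ converge to some $(1-p)\delta_0+p\nu$. Comparison with clipping strategies shows that the limiting divergence from $q_p$ is at least $\max\iota_p$. Strict convexity of divergence and Lemma 3(b) then force $\nu\in\{\delta_0,\delta_b,\delta_{-b}\}$. The functions $G$ converge in $C^2[-b,b]$ to the function defined by the limiting densities.

If $\nu=\delta_b$, the limit of $\log(f/q)$ has positive derivative everywhere. So eventually $G'>0$ on $[-b,b]$, and $X=A=t_b(A)$. The case $\nu=\delta_{-b}$ is symmetric.

If $\nu=\delta_0$, the limit of $G$ is even. Its second derivative is $-m_p'$, which is negative because $m_p'$ averages a posterior variance. So eventually $G$ is strictly concave, and $X=t_u(A)$, where $u\to0$ is the maximizer of $G$. Suppose that $|u|>\eta$. On $(\eta,|u|)$ we have $\Gamma'=p-\beta+o(1)<0$, and $\Gamma(\eta)=0$. Hence $\iota(u)<\iota(\eta)$, contrary to maximality. This proves the claim.

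*Step 5: Conclusion.* By the claim and (5), every strategy has divergence at most $\iota(0)$ from $q$. So any random strategy $T$ satisfies
$$I(T;W)=\mathbf E\,D(P_{W|T}\|q)-D(P_W\|q)\le\iota(0),$$
with equality for $T=t_U$.

Any optimal $T$ must have output density $q$ and must almost surely be a clipping strategy $t_{U'}$. Gaussian convolution is injective, so $q$ determines the law of $X$. For $0\le x<b$,
$$\mathbf P(X>x)=\mathbf P(U'>x)\,\mathbf P(A>x),\qquad \mathbf P(A>x)>0,$$
and likewise for the negative tail. Hence $U'$ has the law of $U$.

Finally, on the closure of a gap, $Q^*$ decreases only by jumps, which total $\Psi(u_1)-\Psi(u_2)$. If $E$ has measure zero, these totals sum to $\Psi(0)-\Psi(\eta)$, because $\Psi$ is Lipschitz. This is the whole decrease of $Q^*$, so $A$ is discrete. If $E$ is finite, there are finitely many jumps. ∎

## VI. Conclusions

With independent two-level arrivals, finite constellations of strategies achieve the sum capacity of the bufferless GMAC and every positively weighted optimum of its Shannon-strategy region. This holds whether the decoder has full, partial or no energy information. For general bounded arrivals, hiding the energy from the decoder can force the optimal input to have a continuous component. Finiteness for finite alphabets of three or more levels remains open. Our continuation argument does not reach that case, since the conditional entropy then depends on several differences of symbols.

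## Appendix A: Proof of Lemma 1

We use Carleman's method for the Denjoy–Carleman–Ahlfors theorem [13, Ch. 8]. The growth here is exactly critical for that method, so one extra step is needed.

Write $F(u)=cu-m(u)$, where $|m(u)|\le\|\psi\|_\infty e^{(\operatorname{Im}u)^2/2}$. Suppose that $F$ is bounded on a path tending to infinity. On this path $|m|\to\infty$, so $|\operatorname{Im}u|\to\infty$. After conjugating and modifying the path, we may assume that it is simple, starts at $0$, and otherwise lies in the open upper half-plane. It divides that half-plane into two domains $D_1,D_2$.

The function $f(u)=m(u)/(u+i)$ tends to $c\ne0$ along the path, and to $0$ along both real half-axes. By Lindelöf's theorem, a bounded holomorphic function on a Jordan domain cannot have different limits along the two boundary arcs at one boundary point. So $f$ is unbounded in each $D_l$.

Choose $M>\|\psi\|_\infty$ larger than the supremum of $|f|$ on both boundaries. Put $v_l=\log^+(|f|/M)$ in $D_l$ and $v_l=0$ elsewhere. These functions are subharmonic and not identically zero. They satisfy $v_1v_2=0$ and $v_l\le(\operatorname{Im}u)^2/2$.

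Write $u=e^{t+i\theta}$, and let $\|\cdot\|$ be the norm of $L^2(0,\pi)$ in $\theta$. Put
$$E_l(t)=\|v_l\|^2,\qquad \alpha_l(t)=\|\partial_\theta v_l\|/\|v_l\|.$$
The function $v_l^2$ is locally $C^{1,1}$, with Laplacian $2|\nabla v_l|^2$. So $E_l$ is convex, $E_l'>0$ for large $t$, and for almost all large $t$,
$$E_l''=2\|\partial_tv_l\|^2+2\|\partial_\theta v_l\|^2\ge4\alpha_l\|\partial_tv_l\|\,\|v_l\|\ge2\alpha_lE_l'.$$
Therefore
$$\big(\log(E_1'E_2')\big)'\ge2(\alpha_1+\alpha_2).\tag{6}$$

By Wirtinger's inequality, $\alpha_l\ge\pi/\ell_l$, where $\ell_l$ is the angular measure of $\{v_l>0\}$. Since $\ell_1+\ell_2\le\pi$, we get $\alpha_1+\alpha_2\ge4$, and so $E_1'E_2'\ge c'e^{8t}$. On the other hand $E_l\le Ce^{4t}$, and convexity gives $E_l'\le C'e^{4t}$. It follows that each $E_l'$, and hence each $E_l$, is at least a positive constant times $e^{4t}$ for large $t$.

Now put $\tilde v_l=(v_l-\delta^2e^{2t})^+$. This vanishes when $\theta$ is within $\delta$ of $0$ or $\pi$. The lower bound on $E_l$ gives $\|\tilde v_l\|\ge(1-C\delta^2)\|v_l\|$, while $\|\partial_\theta\tilde v_l\|\le\|\partial_\theta v_l\|$. Applying Wirtinger's inequality to $\tilde v_l$ yields
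$$\alpha_1+\alpha_2\ge(1-C\delta^2)\,\frac{4\pi}{\pi-2\delta}.$$
For a small fixed $\delta$, the right side exceeds $4$. Then (6) contradicts $E_1'E_2'=O(e^{8t})$. ∎

## Appendix B: Proof of Lemma 2

Choose $B\ge1$ with $|Z|\le B$. Fix the conditioning variables in $I_i$. Then $S$ is Bernoulli with mean $p=\mathbf P(S=1\mid V_j)$, and $Z$ is independent of $S$ with some law $\nu$. As random objects, $p$ and $\nu$ are independent, and $p$ takes finitely many values. The values $p=0,1$ contribute nothing, so take $0<p<1$. All estimates below are uniform in the laws $\nu$ that occur.

Write the density of $Z+N$ as $k=\varphi e^L$, where
$$L(y)=\log\int e^{yz-z^2/2}\,d\nu(z).$$
For $|\operatorname{Im}y|\le1/B$, the integrand has argument in $[-1,1]$. So $L$ is holomorphic in this strip, with $|L'|\le2B$. For real $y$, $L'$ and $L''$ are the posterior mean and variance of $Z$. Put
$$\sigma(y)=y-L'(y)=\mathbf E[N\mid Z+N=y].$$

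The function $I_i$ is the average over $(p,\nu)$ of
$$I_{p,\nu}(d)=\int k(y)\,\vartheta(\Lambda(y,d))\,dy,\tag{7}$$
where
$$\Lambda(y,d)=\log\frac{k(y-d)}{k(y)}=dy-\frac{d^2}2+L(y-d)-L(y),$$
$$\vartheta(s)=pse^s-(1-p+pe^s)\log(1-p+pe^s).$$

Let $\rho=\log\frac{1-p}p+i\pi$. The function $\vartheta$ is holomorphic in the plane slit vertically upward from $\rho$ and downward from $\bar\rho$. There it satisfies $|\vartheta(s)|\le C(1+|s|)(1+e^{\operatorname{Re}s})$.

*Part (a).* For real $d$ in a bounded set, each $d$-derivative of the integrand in (7) is bounded by $C\varphi(y)e^{C|y|}$. This gives smoothness.

Now let $d$ lie in a small complex disc about a real $d_0\ne0$. For large $|y|$, we have $|\operatorname{Re}\Lambda|>|\operatorname{Re}\rho|+1$. For the remaining $y$, we have $|\operatorname{Im}\Lambda|<1$ once the disc is small enough. So $\Lambda$ avoids the slits, and dominated convergence gives analyticity.

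*Part (b).* Differentiate the entropy of the mixture $(1-p)k+pk(\cdot-d)$, and use $\int k'=\int k'\log k=0$. This gives
$$I_{p,\nu}'(d)=p\int k'(y)\log\Big(1+\frac{(1-p)k(y+d)}{p\,k(y)}\Big)dy.$$
Since $\log(1+x)\le\sqrt x$, the modulus is at most $\int(|y|+B)\sqrt{k(y)k(y+d)}\,dy$. This tends to $0$.

*Part (c).* We use Darboux's method [14, Ch. VI] under the integral sign. For related analyticity questions at zero SNR, see [15].

Let $n$ be even. Let $c_n(y)$ be the coefficient of $d^n$ in $\vartheta(\Lambda(y,d))$, and put $M_n(\nu)=\int k\sigma^n$. With $\theta=\arg\rho\in(0,\pi)$, we show that the $n$th Taylor coefficient of $I_{p,\nu}$ is
$$\int kc_n=2\sqrt{p(1-p)}\;n^{-2}|\rho|^{1-n}M_n(\nu)\,\big[\sin((n-1)\theta)+o(1)\big].\tag{8}$$

*Localization.* The function $\vartheta$ is bounded on $|s|<|\rho|$, and $|\Lambda|\le(|y|+C)|d|$ for $|d|\le1/B$. So Cauchy's estimate gives
$$|c_n(y)|\le C|\rho|^{-n}(|y|+C)^n.$$
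Integration over $[\sqrt n,\sqrt n+1]$ gives
$$M_n(\nu)\ge(n/e)^{n/2}e^{-C\sqrt n}.\tag{9}$$

We also have $k(y)\le C\varphi(|y|-B)$. On $y>0$, the function $n\log(y+C)-(y-B)^2/2$ has second derivative at most $-1$ and peaks at $\sqrt n+O(1)$. Hence the integral of $k(y)(|y|+C)^n$ outside the set
$$\mathcal W_n=\{y:\ \big||y|-\sqrt n\big|\le n^{1/3}\}$$
is $O(e^{-cn^{2/3}})M_n(\nu)$. It remains to estimate $c_n$ on $\mathcal W_n$.

*Posterior variance.* The law $\nu$ is a convolution of $K-1$ laws. Each of them either belongs to a fixed finite list, or has at most two atoms with weights from a fixed finite list. So $\nu$ puts mass at least $c(\epsilon)>0$ within $\epsilon$ of each end of its support. As $y\to\pm\infty$, the posterior mass farther than $2\epsilon$ from the corresponding end is at most $Ce^{-\epsilon|y|}/c(\epsilon)$. Thus $L''(y)\to0$ uniformly.

*The coefficient on $\mathcal W_n$.* Fix $R$ with $|\rho|<R<|\rho+2\pi i|$. On a neighborhood of $|s|\le R$,
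$$\chi(s):=\Lambda(y,s/\sigma)=s-\frac{(1-L''(y))\,s^2}{2\sigma^2}+O(|\sigma|^{-3}).$$
For large $n$, the function $e(s)=1-p+pe^{\chi(s)}$ has exactly two zeros $s_+,\bar s_+$ in this disc. Both are simple, and
$$s_+=\rho+\frac{(1-L''(y))\rho^2}{2\sigma^2}+O(|\sigma|^{-3}),\qquad e'(s_+)=-(1-p)\chi'(s_+).$$

Up to a uniformly bounded holomorphic function on the disc, $\vartheta(\chi(s))$ equals
$$-e(s)\big[\log(1-s/s_+)+\log(1-s/\bar s_+)\big].$$
The $n$th coefficient of $(1-x)\log(1-x)$ is $1/(n(n-1))$. That of $(1-x)^2\log(1-x)$, multiplied by a bounded holomorphic function on a fixed larger disc, is $O(n^{-3})$. Hence
$$\sigma^{-n}c_n(y)=-2(1-p)\,n^{-2}\operatorname{Re}\big(s_+^{1-n}\chi'(s_+)\big)+O(n^{-3}|s_+|^{-n}).$$

On $\mathcal W_n$ we have $\sigma^2/n\to1$ and $L''\to0$. So $\chi'(s_+)\to1$ and $s_+^{1-n}=\rho^{1-n}e^{-\rho/2}(1+o(1))$. Since $(1-p)e^{-\rho/2}=-i\sqrt{p(1-p)}$, integrating against $k$ gives (8).

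*No cancellation.* Let $M_n^{(i)}$ be the average of $M_n(\nu)$ under the conditioning in $I_i$. It is the $n$th moment of a conditional expectation of $N$, and $i=0$ has the finest conditioning. By Jensen's inequality, $M_n^{(i)}\le M_n^{(0)}$. Therefore
$$\lambda_1M_n^{(0)}-\sum_{1\le i<j}w_iM_n^{(i)}\ge\lambda_jM_n^{(0)}.$$

When (8) is averaged over $p$, only the values with the smallest $|\rho|$ contribute at leading order. There are at most two such values, $p$ and $1-p$. They have the same even coefficients, because $I_{1-p,\nu}(d)=I_{p,\nu}(-d)$.

Finally, $\sin((n-1)\theta)$ does not tend to $0$ along even $n$. Otherwise the addition formula would force $\sin2\theta=0$, so $\theta=\pi/2$, where its modulus is $1$. Thus for infinitely many $n$, the $n$th Taylor coefficient of $H$ has modulus at least $c\,n^{-2}|\rho|^{-n}M_n^{(0)}$. By (9), the radius of convergence is zero. ∎

## Appendix C: Proof of Lemma 3

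Put $\tau=p/(1-p)$, and define $p_+$ by $\tau=e^{-11}$. Recall that $b^2=5.76$. We prove (b) and (c) for all $0<p\le p_+$.

*Part (a).* Let $z=\tau e^{bN-b^2/2}$ and $\tilde z=\tau e^{-bN-b^2/2}$. Put $\Delta=(1+\tau)(\iota_p(0)-\iota_p(b))$. Direct substitution gives
$$\Delta=(1+\tau)\log(1+\tau)-\mathbf E[(1+z)\log(1+z)]+\mathbf E\Big[(z-\tau)\log\Big(1+\frac{z+\tilde z}2\Big)\Big].$$
As $\tau\to0$, we have $\Delta/\tau^2\to-(1-e^{-b^2})/2<0$. This provides $p_-$.

For the other sign, put $\omega(z)=z-(1+z)\log(1+z)+z\log(1+z/2)$. Since $\mathbf Ez=\mathbf E\tilde z=\tau$,
$$\Delta\ge\mathbf E\,\omega(z)-\tau^2/2-\tau^3/6.$$
With $s=z/(2+z)$,
$$\omega'(z)=s-\log(1+s)\ge\frac{s^2}{2(1+s)}=\frac{z^2}{4(1+z)(2+z)}.$$
So $\omega(z)\ge z^3/(12(1+z)(2+z))$, which is at least $z^2/90$ on $[1/2,4]$.

Weighting by $z^2$ shifts $N$ by $2b$. At $\tau=e^{-11}$ this gives
$$\mathbf E\,\omega(z)\ge\frac{\tau^2e^{b^2}}{90}\,\mathbf P(0.7\le N\le1.56)>\frac{317\times0.18}{90}\,\tau^2>0.6\,\tau^2.$$
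Hence $\Delta>0$ at $p_+$.

*Part (b).* Put $c=\tau e^{-b^2/2}$. Then $m_p(u)=\mathbf E\,\psi(u+N)$, where
$$\psi(y)=\frac{bc\sinh by}{1+c\cosh by}.$$
Also $\iota_p'(u)=p\,(uP(u)-m_p(u))$, where
$$P(u)=\mathbf E\frac{\zeta}{1+\zeta},\qquad \zeta=\tau e^{u^2/2+uN}.$$
It suffices to show that $uP/m_p$ is strictly increasing on $(0,b]$. Then $\iota_p'$ can change sign there only from negative to positive, and $\iota_p$ is even.

We have $m_p(u)=2e^{-u^2/2}\int_0^\infty\sinh(uy)\,\psi(y)\varphi(y)\,dy$. So $u+m_p'/m_p$ is the mean of the increasing function $y\coth(uy)$ under the weight $\sinh(uy)\psi(y)\varphi(y)$. Removing the decreasing factor $1/(1+c\cosh by)$ from this weight raises the mean. Without that factor, $m_p$ would be $b\tau\sinh bu$. Hence
$$\frac{m_p'}{m_p}-\frac1u\le b\coth(bu)-\frac1u\le\min(1.92\,u,\ 2),\qquad0<u\le b.\tag{10}$$

Gaussian integration by parts gives $P'=2u\,\mathbf E[\zeta/(1+\zeta)^3]$. Put $\tilde\zeta=\tau e^{3u^2/2+uN}$ and $Y=1/(1+\tilde\zeta)$, so that $Y\ge1-\tfrac12\tilde\zeta^{1/2}$. Weighting by $\zeta$ and using Jensen's inequality,
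$$\frac{P'}P=2u\,\frac{\mathbf EY^3}{\mathbf EY}\ge2u\,(\mathbf EY)^2\ge2u\Big(1-\tfrac12e^{-5.5+7u^2/8}\Big)^2.$$

The last square decreases on $(0,b]$. At $u=1.5$, $2.2$ and $2.4$ it exceeds $0.97$, $0.73$ and $0.46$ respectively. So $P'/P$ exceeds $1.94u$ on $(0,1.5]$, exceeds $2.19$ on $[1.5,2.2]$, and exceeds $2.02$ on $[2.2,2.4]$. Comparison with (10) proves (b).

*Part (c).* Write $\psi(y)=bc\sinh by-e(y)$. Then $e(y)$ has the sign of $y$, and $|e(y)|\le\frac12bc^2|\sinh2by|$. So
$$0\le\mathbf E[Ne(N)]\le b^2\tau^2e^{b^2}<0.006\,b^2\tau.$$
Thus $\beta=\mathbf E[N\psi(N)]$ lies between $0.994\,b^2\tau$ and $b^2\tau$. This gives $p<\beta<10^{-3}$. Finally, since $\mathbf E[N^3e(N)]\ge0$,
$$m_p'''(0)=\mathbf E[(N^3-3N)\psi(N)]\le b^4\tau+3\,\mathbf E[Ne(N)]<5.78\,b^2\tau<6\beta(1-\beta)^2.\qquad∎$$
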